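# Arbitrarily Many Phase Transitions in the Exact Discrete-Time SIRS Model over Complex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An epidemic threshold is meant to separate the infection rates at which an epidemic dies out quickly from those at which it persists. We show that the exact $3^n$-state Markov chain of the discrete-time SIRS model need not have one, and that on a suitable interval its phases can be prescribed. For every recovery probability $\delta\in(0,1)$ and every immunity-loss probability $\gamma\in(0,1)$, there is an interval $J$ of infection probabilities with the following property. Given two disjoint nonempty compact subsets of $J$, there are connected graphs of bounded degree whose mixing time is exponential in $n$ on the first set and $O(\log n)$ on the second. Without the degree bound, the rates in $J$ with logarithmic mixing can form a Cantor set. The interval $J$ may be very short. However, if $\gamma$ is small enough in terms of $\delta$ and the two sets, then the sets may lie anywhere in $(0,1)$. The graphs are specially constructed and their degrees are very large.

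## 1 Introduction

Threshold theorems have been central to mathematical epidemiology since Kermack and McKendrick [1]. On a network with adjacency matrix $A$, mean-field approximations predict a single transition at $\beta\lambda_{\max}(A)/\delta=1$, where $\beta$ is the infection rate and $\delta$ the recovery rate. The prediction is the same for the SIS (susceptible-infected-susceptible) and SIRS (susceptible-infected-recovered-susceptible) models [2], [3].

Half of this prediction holds for the exact Markov chains. Ganesh, Massoulié and Towsley [4] proved logarithmic extinction below the mean-field threshold for continuous-time SIS. Azizan Ruhi, Ahn and Hassibi [5] proved $O(\log n)$ mixing there for discrete-time SIS, SIRS and related chains. They closed by asking whether the exact chain has a threshold of its own, and reported that simulations suggest it does.

For the basic SIS chain of [5], a coupling shows that the extinction time increases with $\beta$, so the rates with fast mixing form an interval. We show that for the SIRS chain on general networks the answer is negative, in a strong sense.

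1. For all $\delta,\gamma\in(0,1)$ there is an interval $J$ of infection rates in which any two disjoint compact sets can be made an exponentially slow phase and a logarithmically fast phase of one family of connected bounded-degree graphs (Theorem 2.1). In particular, the phases can alternate any number of times, however short the immunity is compared with the infection.
2. If the degrees may grow, any nonempty proper closed subset of $J$ is exactly the set of rates in $J$ at which some family of connected graphs mixes in logarithmic time (Corollary 2.2).
3. If immunity lasts long enough, depending on $\delta$ and the two sets, the phases can be prescribed throughout $(0,1)$ (Theorem 2.3).

Failures of monotonicity have been noticed before in related settings. Tzioufas [6] discusses them for spatial epidemics with immunity. Ballard, Bean and Ross [7] found numerically that fade-out after a first outbreak is not monotone in the transmission rate in a well-mixed population. Candellero and Stauffer [8] proved that a competing growth model is not monotone, and Belhadji and Lanchier [9] study multiple transitions in the mutation rate of an epidemic model. Our results concern the infection rate of the standard SIRS chain and the worst initial state, and they prescribe the location of the phases.

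The closest technical work is on stars. Ferreira, Sander and Pastor-Satorras [10] argued that a SIRS star dies when its hub stays immune for unusually long, and compared this lifetime with the time needed to reach another hub. The lifetime was bounded in [11] and determined up to constants in [12]. Long survival on connected and hierarchical stars was proved in [13], [14]. We use these ideas, including the use in [14] of local events of the graphical construction in place of monotonicity. The pulse circulating on a ring in Section 5.3 is a classical idea from excitable media [15].

Section 2 gives the model and the results. Section 3 shows that a feed-forward network of mean-field SIRS nodes can inhibit infection. Section 4 turns this into a finite undirected graph whose exact chain decays faster at a higher infection rate. Section 5 builds phase diagrams from finite graphs, and Section 6 concludes. Model equations are boxed, and all proofs are in the appendix.

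## 2 SIRS Epidemics

### 2.1 Model Description

Let $G$ be a finite simple undirected graph with $n$ nodes, and let $\beta,\delta,\gamma\in(0,1)$. Each node is susceptible (S), infected (I), or recovered and immune (R). Given the current state, the nodes update independently. A node with $m_i$ infected neighbors moves according to

$$
\boxed{\;S\to I\ \text{ w.p. } 1-(1-\beta)^{m_i},\qquad I\to R\ \text{ w.p. }\delta,\qquad R\to S\ \text{ w.p. }\gamma\;}\tag{2.1}
$$

and otherwise keeps its state. This is the chain of [5, Section 3]. Throughout, we write
$$a=1-\delta,\qquad c=1-\gamma .$$

The all-susceptible state is absorbing. The mixing time $t_{mix}$ is the first time at which, from every initial state, absorption has occurred with probability at least $3/4$. We write $\tau$ for the first time at which no node is infected.

For a finite graph $H$, let $\rho_H(\beta)$ be the spectral radius of the transition matrix restricted to the states that have an infected node. The *decay rate* of $H$ is
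$$g_H(\beta)=-\log\rho_H(\beta).$$

### 2.2 Main Results

Let $B_s$ and $B_f$ be disjoint nonempty compact subsets of $(0,1)$. We call $(B_s,B_f)$ *realizable* at $(\delta,\gamma)$ if there are constants $b,C>0$ and a sequence of connected graphs of bounded degree, with $n\to\infty$, such that
$$
t_{mix}\ge e^{bn}\quad\text{for all }\beta\in B_s,\qquad\qquad t_{mix}\le C\log n\quad\text{for all }\beta\in B_f .
$$
The same graphs serve for all $\beta$. The constants and the degree bound may depend on $\delta,\gamma,B_s,B_f$.

**Theorem 2.1.** *For all $\delta,\gamma\in(0,1)$ there is a compact interval $J\subset(0,1)$ of positive length such that every pair of disjoint nonempty compact subsets of $J$ is realizable at $(\delta,\gamma)$.*

**Corollary 2.2.** *Let $U$ be a nonempty proper relatively open subset of this interval $J$. There are connected graphs $G_n$ on $n$ nodes, not necessarily of bounded degree, such that $t_{mix}=O(\log n)$ for $\beta\in J\setminus U$, while for each $\beta\in U$ there is $b>0$ with $t_{mix}\ge\exp(n^b)$ for all large $n$.*

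**Theorem 2.3.** *Let $\delta\in(0,1)$, and let $B_s,B_f$ be disjoint nonempty compact subsets of $(0,1)$. Then $(B_s,B_f)$ is realizable at $(\delta,\gamma)$ for all sufficiently small $\gamma>0$.*

## 3 Analysis of the Nonlinear Model

### 3.1 The Response of a Node

The mean-field map of [5] updates the probabilities of one node by

$$
\boxed{\;P_I(t+1)=aP_I(t)+\big(1-e^{-f(t)}\big)P_S(t),\qquad P_R(t+1)=cP_R(t)+\delta P_I(t),\;}\tag{3.1}
$$

where $P_S=1-P_I-P_R$ and $e^{-f(t)}=\prod_j(1-\beta P_{I,j}(t))$, the product being over its neighbors. We regard $f:\mathbb Z\to[0,\infty)$ as an input. The *response* $\mathcal Rf$ is the sequence $P_I$ obtained by running (3.1) from time $-\infty$. It is well defined by (P3) in the appendix.

A node under constant attack follows (2.1) with $S\to I$ having probability one. We call this three-state chain a *clock*. Let $z(t)$ be the indicator that a stationary clock is infected at time $t$, and put
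$$
\iota=\mathbb Ez(t)=\frac1{1+\delta+\delta/\gamma}<1,\qquad \mathcal Az(t)=\delta\sum_{k\ge1}a^{k-1}z(t-k).
$$

### 3.2 Inhibition

Let $x\in\{0,1\}$ be a switch. A *force* is an input built in finitely many steps by the rule

$$
f=w_0+w_1e^{x}+w_2\,\mathcal A^2z+\sum_j w'_j\,\mathcal Rf_j .\tag{3.2}
$$

Here all weights are nonnegative, the sum is finite and possibly empty, and the $f_j$ are forces built earlier. Turning the switch on only adds infection pressure. Nevertheless, it can lower the mean infection probability downstream.

**Lemma 3.1.** *For all $\delta,\gamma\in(0,1)$ there are a force $f$ and $b>0$ such that, for all large constants $K$,*
$$
\mathbb E\,\mathcal R[f+K]\big|_{x=0}-\mathbb E\,\mathcal R[f+K]\big|_{x=1}\ \ge\ be^{-K}.
$$

The reason is that a node under heavy attack passes some oscillations of its input better than it passes the mean. A cascade of such nodes suppresses the mean, and the sign of what remains can be chosen.

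## 4 Analysis of the Exact Markov Chain

### 4.1 Realizing a Force by a Tree

Fix a force $f$ and an integer $\Theta\ge4$. Let $\varepsilon\to0$, and put
$$
\beta_x=\varepsilon e^{x/\Theta},\qquad L=\lceil\log^2(1/\varepsilon)\rceil .
$$
The switch is now a small change in the infection rate.

To attach a *channel* of depth $k\ge2$ and weight $w$ to a node, let $d=\lceil\varepsilon^{-1-1/k}\rceil$ and give that node $\lceil w\delta^kd\rceil$ children of level $k$. Each node of level $i\ge2$ has $d$ children of level $i-1$. The nodes of level $1$ are *inputs*.

For $f$ as in (3.2), define a rooted tree $T(f)$ recursively. Its root, called a *gate*, has three channels, of depths $\lceil\sqrt\Theta\rceil,\Theta,2$ and weights $w_0/\iota,\,w_1/\iota,\,w_2$. For each $j$ it also has $\lceil w'_j/\varepsilon\rceil$ children that are roots of copies of $T(f_j)$.

Write $T=T(f)$, call its root $v$, and join all its inputs to one new node $s_1$. All edges are undirected. Define recursively
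$$
f^\Theta=\sum_{\text{channels of the root}}w\,e^{(k+1)x/\Theta}\mathcal A^kz+e^{x/\Theta}\sum_jw'_j\,\mathcal Rf_j^\Theta,\qquad \pi_x=\mathbb E\,\mathcal Rf^\Theta .
$$

**Lemma 4.1.** *Let $\beta=\beta_x$ and $\varepsilon\to0$.*

*(a) If $s_1$ is run as a clock, then $v$ is infected at time $t$ with probability $\pi_x+o(1)$, uniformly over $t\ge2L$ and over initial states.*

*(b) If $v$ is infected while $s_1$ and the rest of $T$ are susceptible, then $s_1$ is eventually infected with probability $q_x\ge1-e^{-w_0/\iota}-o(1)$.*

*Moreover, $\pi_x\to\mathbb E\,\mathcal Rf$ as $\Theta\to\infty$.*

### 4.2 The Decay Rate of Two Linked Stars

Join $v$ to a second new node $s_2$. Give each of $s_1,s_2$ its own $N=\lceil\varepsilon^{-2}a^{-L}\rceil$ leaves, and call the resulting connected graph $H$. The epidemic on $H$ ends when one star fails and the other fails before it has relit the first.

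**Proposition 4.2.** *There is a continuous function $\mu:(0,\infty)\to(0,\infty)$, depending only on $\delta$ and $\gamma$, such that for fixed $\Theta$, $x$ and $f$ with $w_0>0$, as $\varepsilon\to0$,*
$$
g_H(\beta_x)=(1+o(1))\,\frac{c^{2L}\mu(e^{x/\Theta})^2}{\beta_x}\left(\frac1{\pi_x}+\frac1{\iota q_x}\right).
$$

For large $\Theta$ the prefactor hardly depends on $x$, but the inhibition in $\pi_x$ remains.

**Theorem 4.3.** *For all $\delta,\gamma\in(0,1)$ and $\bar\beta\in(0,1)$ there are a finite connected graph $H$ and $0<\beta_0<\beta_1<\bar\beta$ with $g_H(\beta_0)<g_H(\beta_1)$.*

## 5 From Decay Rates to Phase Diagrams

### 5.1 Rows of Cones

A *thread* of length $\ell$ is a path with $\ell$ edges whose inner nodes have degree two. The *cone* $C_N(H)$ consists of $N$ disjoint copies of a finite graph $H$ and a *hub* joined to all their nodes. A *row* consists of $m\ge2$ such cones, with consecutive hubs joined by threads. Put
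$$
p(\beta)=\frac{\beta}{\beta+\delta-\beta\delta},\qquad \kappa(\beta)=\min\Big\{\frac{2\beta}\delta,\ p(\beta)+\frac{2\gamma}\delta\Big\}.
$$

**Proposition 5.1.** *Let $\max_{B_f}\kappa<\bar\kappa<1$ and $\underline\kappa=\gamma a^2\min B_s$. If a finite graph $H$, not necessarily connected, satisfies*
$$
\frac{\min_{B_f}g_H}{\max_{B_s}g_H}>\frac{4\log\underline\kappa}{\log\bar\kappa},\tag{5.1}
$$
*then $(B_s,B_f)$ is realizable by rows of cones over $H$.*

### 5.2 Adding Relaxation Times

Joining two cones adds the relaxation times $1/g$ in the exponent.

**Proposition 5.2.** *For finite graphs $H,H'$ and $\alpha,\alpha'>0$, there are finite graphs $H_k$ such that, as $k\to\infty$ and uniformly on compact subsets of $(0,1)$,*
$$
g_{H_k}(\beta)=c^{\,k\left(\alpha/g_H(\beta)+\alpha'/g_{H'}(\beta)+o(1)\right)} .
$$

Theorem 4.3 gives $1/g_H$ a local maximum. Adding a multiple of an increasing function moves this maximum through an interval, which is the interval $J$ of Theorem 2.1.

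### 5.3 Long Immunity

For small $\gamma$ there is a stronger mechanism. A pulse can circle a ring indefinitely if immunity wanes before it returns. At a higher infection rate, shortcuts begin to transmit, the whole ring is infected at once, and the epidemic burns out.

**Proposition 5.3.** *Fix $\delta\in(0,1)$, $0<\beta_-<\beta_+<1$, and a compact set $B\subset(0,1)\setminus\{\beta_-,\beta_+\}$. For all sufficiently small $\gamma$ there is a finite graph $H$ with $g_H\le\gamma^{1.1}$ on $B\cap(\beta_-,\beta_+)$ and $g_H\ge\gamma^{1.02}$ on the rest of $B$.*

## 6 Summary and Conclusions

The condition $\beta\lambda_{\max}(A)<\delta$ of [5] is sufficient for fast mixing of the SIRS chain. No condition of the form $\beta<\beta_c(G,\delta,\gamma)$ can be both necessary and sufficient on all networks, for any $\delta,\gamma\in(0,1)$. In our rows, $N$ can be taken so large that $\beta\lambda_{\max}(A)>\delta$ on all of $B_s\cup B_f$. The mean-field criterion then predicts an endemic state on both sets and detects none of the transitions.

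These results do not exclude a threshold on particular families, such as lattices or Erdős–Rényi graphs. We have not treated continuous time, vaccination, or the immune-admitting SIS chain of [5]. We also do not know how long $J$ can be when $\gamma$ is not small.

## Appendix

The positive constants $b,C$ may change from line to line. Symbols introduced in a proof are local to it.

### Preliminaries

At every time $t\in\mathbb Z$, independently give each node a *recovery mark* with probability $\delta$ and a *waning mark* with probability $\gamma$. Give each ordered pair of neighbors an *arrow* with probability $\beta$. An infected node *attacks* along its arrows. From time $t$ to $t+1$, a susceptible node becomes infected if attacked, an infected node recovers if it has a recovery mark, and an immune node becomes susceptible if it has a waning mark. This realizes (2.1). Let $\mathcal F_t$ be generated by the initial state and the marks and arrows before time $t$. Below, "marks" includes arrows.

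A *case* is a maximal run of times at which a node is infected. A case not present initially has a *parent*, chosen by a fixed rule among the cases that attacked the node. A node is *saturated* on a time interval if it is attacked whenever it is susceptible in that interval. It then behaves as a clock.

A node is *primed at $t$* if it has a waning mark at $t-1$ and no recovery mark at $t-1$ or $t$. This has probability $\gamma a^2$. Whatever its state at $t-1$, a node that is primed at $t$ is infected at $t+1$ if it is attacked or saturated at $t$.

**(P1)** Always $\rho_H^t\le\max_\xi\mathbb P_\xi(\tau>t)$. If $H$ is connected, the restricted transition matrix is irreducible: the all-infected state can be reached from every state with an infected node, and it leads to each such state in two steps. By Perron–Frobenius theory, $g_H$ is then real analytic in $\beta$, and on compact sets of $\beta$,
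$$
C^{-1}\rho_H^t\le\mathbb P_{\text{all I}}(\tau>t)\le\max_\xi\mathbb P_\xi(\tau>t)\le C\rho_H^t .
$$
For disconnected $H$, the decay rate is the minimum over the components, and the display still holds. Also $a\le\rho_H\le a+\beta\lambda_{\max}(A)$. The lower bound comes from a node that does not recover, and the upper bound from the linear bound on marginals in [5].

**(P2)** Let $E_0,E_1,\dots$ be events of probability at most $\zeta\le1/40$, with $E_k$ determined by the marks in $[(k-3)W,(k+3)W)$. Suppose that, from some initial state, the absence of $E_0,\dots,E_k$ implies $\tau\ge kW$. Then $g_H\le3\zeta/W$. Indeed, each event is independent of all but ten of the others, and $\zeta\le2\zeta(1-2\zeta)^{10}$. The Lovász local lemma [16, Lemma 5.1.1] therefore gives probability at least $(1-2\zeta)^{k+1}$ that none occurs.

**(P3)** Let two copies of a node share their marks and their attack times, the latter being independent of the former. Then they merge in any three steps with probability at least $\gamma\min(a^2,\delta)$. If there is an attack at the second or third step, it suffices to be primed then. Otherwise, a recovery mark at the second step and a waning mark at the third suffice. Hence $\mathcal R$ is well defined, and
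$$
|\mathcal Rf(t)-\mathcal Rf'(t)|\le C\sum_{k\ge1}e^{-bk}|f(t-k)-f'(t-k)|.\tag{A.1}
$$

**(P4)** There are $\zeta,b>0$ with the following property. Suppose each site of $\{1,\dots,m\}\times\{0,1,\dots\}$ is open with probability at least $1-\zeta$, and sets of sites at sup-distance greater than $4$ are independent. Then, with probability tending to one as $m\to\infty$, uniformly over such laws, there are open sites $(i_k,k)$, $0\le k\le e^{bm}$, with $|i_{k+1}-i_k|\le1$. This standard fact follows from the domination theorem of [17] and the contour argument of [18, Section 10].

### Proof of Lemma 3.1

With $f=\infty$, the equilibrium of (3.1) has $P_I=\iota$ and $P_S=\delta\iota$. For general $f$, the deviations $y,r$ of $P_I,P_R$ from this equilibrium satisfy
$$
y(t+1)=-\delta y(t)-r(t)-e^{-f(t)}P_S(t),\qquad r(t+1)=cr(t)+\delta y(t).
$$
The eigenvalues of this linear system are those of the clock other than $1$, so they lie in the open unit disk. Hence $P_S=\delta\iota+O(\|e^{-f}\|_\infty)$, and
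$$
\mathcal Rf=\iota-\delta\iota\,\mathcal He^{-f}+O(\|e^{-f}\|_\infty^2),\tag{A.2}
$$
where $\mathcal H$ is the causal filter with transfer function
$$
\widehat{\mathcal H}(\zeta)=\Big(\zeta+\delta+\frac{\delta}{\zeta-c}\Big)^{-1}.
$$

*The largest gain is not positive real.* On $|\zeta|=1$, the imaginary part of $1/\widehat{\mathcal H}$ is $(1-\delta/|\zeta-c|^2)\operatorname{Im}\zeta$. So $\widehat{\mathcal H}$ is real only in three situations:

- At $\zeta=1$ it equals $\iota<1$.
- Where $|\zeta-c|^2=\delta$, its reciprocal is $\delta+a/c>1$.
- At $\zeta=-1$, its reciprocal is $-1+\delta c/(1+c)\in(-1,0)$.

Thus $\Lambda=\max_{|\zeta|=1}|\widehat{\mathcal H}|>1$, and at every maximizer $\widehat{\mathcal H}=\Lambda e^{i\varphi}$ with $e^{i\varphi}\ne1$.

*A cone of signals.* Let $\mathcal C$ be the closure of the set of functions "real constant minus force", in the supremum norm over $x$, time and clock trajectories. It is a convex cone containing the constants, $-x$ and $-\mathcal A^2z$.

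Apply (A.2) to $f+K$, multiply by $e^K$, and let $K\to\infty$. This shows that $u\in\mathcal C$ implies $\mathcal He^u\in\mathcal C$. Then also $\mathcal Hu=\lim_{\theta\downarrow0}(\mathcal He^{\theta u}-\iota)/\theta\in\mathcal C$. Put $u_0=\exp(-\mathcal A^2z)$ and $V_M=\mathcal H^Mu_0$. It follows that $V_M$ and $e^{-x}V_M$ belong to $\mathcal C$ for all $M\ge1$.

*A negative correlation.* The stationary process $u_0$ is not constant, and its covariances decay exponentially. Its spectral density $S$ is therefore analytic and has finitely many zeros. Consequently
$$
\operatorname{Var}V_M=\int|\widehat{\mathcal H}|^{2M}S=\Lambda^{2M+o(M)}.
$$
Cauchy's estimate on circles slightly inside the unit circle gives $\|V_M\|_\infty\le\Lambda^{M+o(M)}$. Also $0<\mathbb EV_M=\iota^M\mathbb Eu_0<1$.

Along a subsequence, the normalized measures $|\widehat{\mathcal H}|^{2M}S$ converge to a probability measure $\omega$ on the compact set of maximizers. On that set, $\sum_{j\ge1}s^j\cos j\varphi\to-\frac12$ uniformly as $s\uparrow1$. Hence $\int\cos j\varphi\,d\omega<0$ for some $j\ge1$. For this $j$ and large $M$ in the subsequence,
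$$
\operatorname{Cov}(V_M,V_{M+j})=\int|\widehat{\mathcal H}|^{2M}\operatorname{Re}(\widehat{\mathcal H}^j)\,S\le-\Lambda^{2M+o(M)} .
$$
Take $\theta=\Lambda^{-3M/2}$ and expand the exponential to first order:
$$
\mathbb E\big[e^{\theta(V_M-\mathbb EV_M)}V_{M+j}\big]\le1-\Lambda^{M/2+o(M)}+\Lambda^{o(M)}<0 .
$$

Fix such an $M$, and let $u=\theta V_M+\theta'e^{-x}V_{M+j}\in\mathcal C$ with $\theta'>0$ small. Then
$$
\mathbb Ee^u=\mathbb Ee^{\theta V_M}+\theta'e^{-x}\,\mathbb E[e^{\theta V_M}V_{M+j}]+O(\theta'^2)
$$
is larger at $x=1$ than at $x=0$. By approximation, the same is true of $\mathbb Ee^{-f}$ for some force $f$. Finally, (A.2) gives
$$
\mathbb E\,\mathcal R[f+K]=\iota-\delta\iota^2e^{-K}\,\mathbb Ee^{-f}+O(e^{-2K}).\qquad\blacksquare
$$

### Proof of Lemma 4.1

The tree has bounded depth, at most $\varepsilon^{-C}$ nodes, and maximum degree $\Delta=O(\varepsilon^{-3/2})$. Its adjacency matrix $A_T$ has norm at most $2\sqrt\Delta$.

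An *open path* is a space-time path that at each step follows an arrow or stays at a node with no recovery mark. Every infection can be traced back along an open path. The expected number of open paths inside $T$ with a given starting time and duration $t$ is
$$
\mathbf 1^{T}(aI+\beta A_T)^t\mathbf 1\le\varepsilon^{-C}(1-\delta/2)^t .\tag{A.3}
$$

(a) By the Markov property it suffices to treat $t=2L$. Let the *directed dynamics* ignore all arrows from a parent node to a child node, and start it at time $L$ from the true state.

Suppose the two dynamics disagree at $v$ at time $2L$. Then some downward attack after time $L$ was followed by a chain of upward arrows to $v$. By (A.3), with probability $1-o(1)$ every such attacker traces back to an arrow from $s_1$. So there is a walk from $s_1$ through $T$ to $v$, with at least one downward step, whose steps are arrows at increasing times in $[0,2L)$.

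From an input at depth $m$, there are at most $2^{m+2j}\Delta^j$ walks to $v$ with $j$ downward steps. Each is realized with probability at most $(2L\beta)^{m+2j+1}$. By construction, the sum of $\beta^{m+1}$ over all inputs is $O(1)$. The total probability is therefore at most
$$
L^{C}\sum_{j\ge1}(16L^2\beta^2\Delta)^j=o(1).
$$

Applying (P3) one level at a time shows that the directed dynamics forgets its initial state within $L$ steps, with probability $1-o(1)$. We may thus start it from the all-susceptible state.

Condition on the clock, and set $z=0$ before the start. Disjoint subtrees are now independent. Let $y_u(t)$ be the infection probability of a node $u$. For $u$ not an input, let $f_u(t)=\beta\sum_wy_w(t)$, the sum being over its children.

Consider the vector of attacks by a child $w$ over the $L$ steps. A single attack at time $t$ has probability $\beta y_w(t)(1-O(\beta L))$, and two or more attacks have probability at most $\beta L\sum_t\beta y_w(t)$. The same holds for independent Bernoulli variables with means $\beta y_w(t)$. So, up to an error $O(\beta L^2\|f_u\|_\infty)$ in total variation, $u$ is attacked independently at different times with probabilities $1-e^{-f_u(t)}$. Hence
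$$
y_u=\mathcal Rf_u+o(\|f_u\|_\infty).
$$
The same formula holds for inputs, with $f_u=\beta z$.

For small inputs, (3.1) gives $\mathcal Rf_u=\mathcal Af_u/\delta+O(\|f_u\|_\infty^2)$. By induction, a node of level $i$ in a channel of depth $k$ has
$$
y_u=(\beta/\delta)^id^{\,i-1}\big(\mathcal A^iz+o(1)\big)=O(\varepsilon^{1/k}).
$$
The channel thus contributes $w(\beta/\varepsilon)^{k+1}\mathcal A^kz+o(1)$ to the input of its gate. Induction over the gates, using (A.1), gives $y_v=\mathcal Rf^\Theta+o(1)$. By (A.1) again, the distant past of the clock has a vanishing effect. Since the clock converges to stationarity, (a) follows.

(b) Until $s_1$ is infected, each node other than $v$ is first infected by its parent node. Use only downward transmissions during first cases, in the first channel of $v$. Let $Q_i$ be the probability that a newly infected node of level $i$ reaches $s_1$ in this way. Then $Q_1=p(\beta)\sim\beta/\delta$. With $D$ geometric of mean $1/\delta$,
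$$
Q_i=\mathbb E\Big[1-\big(1-(1-(1-\beta)^D)Q_{i-1}\big)^d\Big]\sim\frac{\beta d}{\delta}Q_{i-1},
$$
because $\beta dQ_{i-1}\to0$. The first infected step of $v$ alone succeeds with probability
$$
1-(1-\beta Q_k)^{\lceil w\delta^kd\rceil}\ge1-e^{-w}-o(1),\qquad w=w_0/\iota .
$$

For the last assertion, $\mathcal A^kz\to\iota$ in mean square as $k\to\infty$. Indeed, $z-\iota$ has a spectral density, and the gain of $\mathcal A$ is less than one at nonzero frequencies. Induction with (A.1) gives $f^\Theta\to f$ and $\mathcal Rf^\Theta\to\mathcal Rf$ in mean. $\blacksquare$

### Proof of Proposition 4.2

Put $h=c^L$, $W=L^2$, $y=\beta/\varepsilon\ge1$, $r_1=\iota q_x$ and $r_2=\pi_x$. Both $r_i$ are bounded away from zero, and $h$ is smaller than every power of $\varepsilon$. *Star $i$* consists of the hub $s_i$ and its $N$ leaves, and $s_k$ denotes the other hub.

Let $D_i(t)$ be the event that $s_i$ is infected at $t$ and at no time in $(t,t+W]$. Let $\Gamma(t)$ be the event that, during $[t,t+W]$, the edge $vs_2$ carries an arrow or an open path of duration $\lfloor L/2\rfloor$ inside $T$ begins. By (A.3), $\mathbb P(\Gamma(t))=o(1)$. This event is independent of the marks of both stars.

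Call a state *$i$-dark* if star $i$ is entirely susceptible and, when $i=1$, no node of $T$ is infected. Since $\log N=O(L)$, the following hold outside an event of probability $O(h^3)$:

- If $s_i$ is uninfected on $(t,t+W]$, then star $i$ is entirely susceptible at $t+W$. If also $\Gamma(t)$ fails, the state is then $i$-dark.
- If both hubs are uninfected on $(t,t+W]$, then $\tau\le t+W$.

*Step 1: a star rarely fails.* Let $t+j$ be the time of the first waning mark of $s_i$ after $t$. Let $F_i(t)$ be the event that either $j>2L$, or no leaf has all of the following: it is primed at $t$, receives an arrow at $t$, has no recovery mark in $[t+1,t+j]$, and sends an arrow at $t+j+1$.

Suppose $s_i$ is infected at $t\ge1$, it recovers, and $F_i(t)$ fails. Then it is attacked as soon as it is susceptible. So $D_i(t)\subset F_i(t)$, and a hub infected at a time $t\ge1$ stays saturated until the next $F_i$ occurs.

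Outside an event of probability $e^{-bN}$, at least $\gamma aN/2$ leaves have the required marks at $t-1$. In that case
$$
\mathbb P(F_i(t)\mid\mathcal F_t)\le c^{2L}+\sum_{j\ge1}\gamma c^{j-1}\exp(-ba^{j-L})\le Ch.\tag{A.4}
$$
In particular $\mathbb P(F_i(t))\le Ch$. Starting with $s_1$ infected and its leaves susceptible, (P2) gives $g_H\le Ch$.

*Step 2: the exact failure rate.* With $Y=\sum_{l\ge0}a^lz(-l)$, define
$$
\mu(y)=\delta\gamma\,\mathbb E\Big[z(0)\sum_{l\in\mathbb Z}c^{l-1}\exp\big(-y^2Ya^l/\delta\big)\Big].
$$
Since $1\le Y\le1/\delta$ when $z(0)=1$, this function is finite, positive and continuous. Write $\mu=\mu(y)$, and let $U$ be the event that $s_i$ is not saturated on $[t-W,t)$. We claim that, for $B\in\mathcal F_{t-W}$,
$$
\big|\mathbb P(B\cap D_i(t))-h\mu\,\mathbb P(B)\big|\le o(h)\,\mathbb P(B)+Ch\,\mathbb P(B\cap U)+O(h^3).\tag{A.5}
$$

From the state at $t-W$, run a copy of star $i$ with the same marks, its hub being a clock. Let $Q$ be the event that in this copy the hub is infected at $t$ and recovers, $L/2\le j\le2L$, and no leaf infected at $t+1$ attacks in $[t+j+1,t+W)$ during that same case.

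Given $\mathcal F_{t-W}$ and the marks of the hub, the leaves of the copy are independent. Each is infected at $t+1$ with probability $\beta(Y+o(1))$, where $Y$ is now computed from this clock up to time $t$. It then attacks in the stated interval with probability $(1+o(1))a^j\beta/\delta$. So no leaf attacks with probability
$$
\exp\big(-(1+o(1))\,y^2Ya^{j-L}/\delta\big).
$$
Summing over $j$ by dominated convergence gives $\mathbb P(Q\mid\mathcal F_{t-W})=h(\mu+o(1))$.

Off $U$, the copy agrees with the true star up to time $t$. There, $D_i(t)\setminus Q$ requires $j>2L$, or $F_i(t)$ together with $j<L/2$. This has probability $o(h)$. Likewise, $Q\setminus D_i(t)$ requires an attack from $T$ after time $t+L/2$, and hence $\Gamma(t)$. By independence this also has probability $o(h)$. Both estimates hold given $\mathcal F_{t-W}$. On $U\in\mathcal F_t$, use $Q\cup D_i(t)\subset F_i(t)$ and (A.4). This proves (A.5).

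*Step 3: relighting.* Start from an $i$-dark state and run $s_k$ as a clock. For any fixed $R$, uniformly in $m\le R/\varepsilon$,
$$
\mathbb P(s_i\text{ is uninfected up to time }m)=e^{-\beta r_im}+o(1).\tag{A.6}
$$
To see this, condition on the times of the arrows $v\to s_2$ if $i=2$, or $s_2\to v$ if $i=1$. Their number is binomial with parameters $m,\beta$. With probability $1-o(1)$, they are at least $W$ apart from each other and from $0$ and $m$.

For $i=2$, given that the earlier arrows failed, an arrow infects $s_2$ with probability $\pi_x+o(1)$, by Lemma 4.1(a). For $i=1$, by (A.3), an earlier attempt ends within $L$ steps and $T$ is entirely susceptible by the next arrow, with probability $1-o(1)$. That arrow infects $v$ with probability $\iota+o(1)$, and then reaches $s_1$ with probability $q_x+o(1)$. This proves (A.6).

It follows that, for the true chain from any state and for all $m$,
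$$
\mathbb P(\tau>m,\ s_i\text{ is uninfected on }[1,m])\le Ce^{-b\varepsilon m}.\tag{A.7}
$$
Indeed, take $m=W+\lceil1/\varepsilon\rceil$. On this event, up to probability $o(1)$, the state at time $W$ is $i$-dark, and $s_k$ was infected in $[1,W]$ and stays saturated. By (A.6), the probability is at most $e^{-r_i}+o(1)$. Now iterate.

*Step 4: the decay rate.* Start from the quasi-stationary distribution, that is, the normalized left Perron vector. Let $\sigma_i$ be the last time at which $s_i$ is infected ($-\infty$ if there is none), and let $\sigma=\min(\sigma_1,\sigma_2)$. Then $\mathbb P(\sigma\ge t)=\rho_H^t\,\mathbb P(\sigma\ge0)$.

Take $t=2\lceil\varepsilon^{-2}\rceil$, so that $\rho_H^t\to1$ by Step 1. Let $B$ be the event that each hub is infected at some time in $[1,t/2]$. By (A.7), $\mathbb P(B)\to1$. Therefore
$$
g_H\sim1-\rho_H\sim\mathbb P(\sigma=t).\tag{A.8}
$$

Let $t'=t+m$. The event $\{\sigma_i=t,\sigma_k=t'\}$ lies in $F_i(t)\cap F_k(t')$, and these two events are independent. Applying (A.7) to the time between their windows gives, for all $m\ge0$,
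$$
\mathbb P(\sigma_i=t,\ \sigma_k=t')\le Ch^2e^{-b\varepsilon m}.\tag{A.9}
$$

Now let $4W\le m\le R/\varepsilon$. By Step 1 and (A.5), $\mathbb P(B\cap D_i(t))=h(\mu+o(1))$. Given this event, with probability $1-o(1)$ the state at $t+W$ is $i$-dark and $s_k$ is saturated on $[t/2,t')$. The reason is that each exceptional event either has probability $O(h^3)$, or has probability $o(1)$ and is independent of $F_i(t)$.

Let $B'$ be the part of $B\cap D_i(t)$ on which $s_i$ stays uninfected until $t'-W$. By (A.6), $\mathbb P(B')=h(\mu e^{-\beta r_im}+o(1))$. A second use of (A.5) gives
$$
\mathbb P(B'\cap D_k(t'))=h^2\big(\mu^2e^{-\beta r_im}+o(1)\big).
$$

This differs from $\mathbb P(\sigma_i=t,\sigma_k=t')$ by $o(h^2)$. In one direction, the difference lies in $B^c\cap F_i(t)\cap F_k(t')$. In the other, unless $\Gamma(t'-2W)$, $\Gamma(t'-W)$ or $\Gamma(t')$ occurs, $s_i$ stays uninfected until $t'+W$ and the epidemic is then over, up to probability $O(h^3)$. These three events are independent of $F_i(t)\cap F_k(t')$.

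Sum over $m$ and $i$, use (A.9) for the remaining $m$, and let $R\to\infty$. This gives $\mathbb P(\sigma=t)\sim h^2\mu^2(1/r_1+1/r_2)/\beta$, and (A.8) completes the proof. $\blacksquare$

### Proof of Theorem 4.3

Build $H$ from the force $f+K$ of Lemma 3.1. Its constant term is at least $K$. By Proposition 4.2 and Lemma 4.1(b),
$$
\liminf_{\varepsilon\to0}\frac{g_H(\beta_1)}{g_H(\beta_0)}\ge e^{-1/\Theta}\,\frac{\mu(e^{1/\Theta})^2}{\mu(1)^2}\cdot\frac{1/\pi_1+1/\iota}{1/\pi_0+1/\big(\iota(1-e^{-K/\iota})\big)} .
$$
As $\Theta\to\infty$, the factor before the dot tends to one. By Lemmas 3.1 and 4.1, the limit of $1/\pi_1-1/\pi_0$ is at least $be^{-K}$. Since $\iota<1$, we have $e^{-K/\iota}=o(e^{-K})$. Choosing first $K$ and then $\Theta$ large makes the right side greater than one. Finally take $\varepsilon$ small. $\blacksquare$

### Threads and Cones

We bound the spread along a thread by a process that depends only on the marks. A *potential case* at an inner node lasts from its starting time through its first recovery mark. An arrow from it to a neighbor $j$, at a time $t$ in this period, creates a potential child at $j$ starting at $t+1$ in two situations:

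- it is the first arrow to $j$ in the period, and $j$ is not the node of the parent; or
- it is the first arrow to $j$ after a waning mark of $j$ in the period.

Children at the ends of the thread are not continued. A *lineage* consists of a parentless potential case and its descendants.

Every real transmission is of one of these two kinds. A node that has been attacked, or that infected us, needs a waning mark before it can be susceptible again. So the real descendants of an infected inner node, as long as they stay in the thread, belong to its lineage.

**Lemma A.1.** *Let $\eta>0$ and $\kappa(\beta)+\eta\le\bar\kappa\le1-\eta$. There are $C,\lambda>0$, depending only on $\delta$ and $\eta$, such that:*

*(a) a lineage lasts at least $t$ steps with probability at most $Ce^{-\lambda t}$;*

*(b) the expected sum of $e^{\lambda\cdot\text{delay}}$ over its children at an end at distance $k$ is at most $C\bar\kappa^k$.*

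*Proof.* Let $D$ be the duration of a potential case. It has at most $2D$ children, all starting within $D$ steps. If it has a parent, the mean number of children is at most $\kappa(\beta)$: count either all arrows, or the first forward arrow and the waning marks of the two neighbors. Choose $\lambda$ with $\mathbb E[2D(e^{\lambda D}-1)]\le\eta$.

The existence of a child depends on marks before its start, and its offspring depend on later marks. So generation $k$ has expected weight at most $C\bar\kappa^{k}$. Summing over generations gives (b), and Markov's inequality gives (a). $\blacksquare$

**Lemma A.2.** *Fix $H$, $\eta>0$ and a compact set of $\beta$, and let $N$ be large. The hub of $C_N(H)$ may have further neighbors.*

*(a) Let $M\le(1-\eta)\log N/g_H$, and let the copies start susceptible. There are events $F(t)$ of probability at most $2c^M$, determined by the marks of the cone in $[t-2,t+M+1]$, such that a hub infected at $t$ is saturated on $[t,t']$ if no $F(u)$ with $t\le u\le t'$ occurs.*

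*(b) Let $M\ge(1+\eta)\log N/g_H$, and let the hub be an end of at most two threads of length $O(\log N)$ that satisfy Lemma A.1. From any state, with probability at least $\delta c^M/3$, there is a time $t\le2M+1$ at which the cone is uninfected, the hub has been infected for at most one step so far, and no case in these threads descends inside them from the hub or from an initial case.*

*Proof.* (a) Call a copy *$s$-good* if all of the following hold:

- no arrow enters any of its nodes at $t-2$ or $t-1$;
- all its nodes have recovery marks at $t-2$, waning marks at $t-1$, arrows from the hub at $t$, and arrows to the hub at $t+s$;
- run in isolation from the all-infected state at $t+1$, it still has an infected node at $t+s$.

Such a copy is entirely susceptible at $t$. If the hub is infected at $t$ and not in $(t,t+s]$, the copy attacks it at $t+s$. By (P1), for $s\le M+1$ the copies are $s$-good independently, each with probability at least $bN^{\eta-1}$.

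Let $F(t)$ be the event that the hub has no waning mark in $[t+1,t+M]$, or that for some $s\in[2,M+1]$ no copy is $s$-good. Its probability is at most $c^M+M\exp(-bN^\eta)\le2c^M$. If it fails, a hub that recovers at $t$ is attacked as soon as it is susceptible.

(b) By (P1) and Lemma A.1, from any state, all isolated copies and all current lineages in the threads die within $M$ steps with probability $1-o(1)$. This does not involve the marks of the hub.

If the hub stays uninfected on $[0,M]$ with probability at least $1/2$, the claim follows. Otherwise, at its first infected time $s\le M$, require a recovery mark at $s$ and no waning mark in $(s,s+M]$. This has probability $\delta c^M$, and then $t=s+M+1$ works with probability $1-o(1)$. $\blacksquare$

We also need to pass the infection between hubs. A *handover* at time $t$, along a thread of length $\ell\ge1$, is the following event: the first hub is primed at $t$, and for $1\le j\le\ell$ the $j$th node after it is primed at $t+j$ and receives an arrow from its predecessor at $t+j$. It has probability $\gamma a^2(\beta\gamma a^2)^\ell$. If the first hub is saturated at $t$, it is infected at $t+1$, and the other hub is infected at $t+\ell+1$.

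Cut time into blocks of length $W\ge M+2$. In a row, call $(i,k)$ *open* if cone $i$ has no event $F(t)$ in blocks $k$ and $k+1$, and block $k+1$ contains a complete handover from hub $i$ to each neighboring hub. Then:

> **(H)** If hub $i$ is infected during block $k$ and $(i,k)$ is open, then hub $i$ and its neighboring hubs are all infected during block $k+1$.

### Proof of Proposition 5.1

Put $M_s=\lfloor\log N/(2\max_{B_s}g_H)\rfloor$ and $M_f=\lceil2\log N/\min_{B_f}g_H\rceil$. By (5.1), we can choose the thread length $\ell=\lceil\alpha\log N\rceil$ so that both $\underline\kappa^{-\ell}c^{M_s}$ and $\bar\kappa^{\ell}c^{-M_f}$ are $O(N^{-b})$. We fix $N$ large and then let the number $m$ of cones grow. The degrees are bounded and $n\le Cm$.

*Slow mixing on $B_s$.* Start with the hubs infected and all other nodes susceptible. Take $M=M_s$ and $W=\lceil\ell^2\underline\kappa^{-\ell}\rceil$. A block contains order $W/\ell$ disjoint attempts at each handover, so one succeeds with probability tending to one as $N\to\infty$. Also $Wc^{M_s}\to0$. Hence (P4) applies for large $N$. With (H), it shows that $\tau\ge e^{bm}$ with probability tending to one.

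*Fast mixing on $B_f$.* Give color $i$ to all cases in cone $i$. A case at an inner node of a thread inherits the color of its parent, and initial cases there are uncolored. An *episode* of $i$ is a maximal time interval during which color $i$ is present.

Let $\lambda'=\delta c^{M_f}/(6(2M_f+1))$, which is less than $\lambda$ for large $N$. By Lemma A.2(b) and the Markov property, given the past, a new episode lasts more than $u$ steps with probability at most $2e^{-2\lambda'u}$.

An episode not present at time $0$ is caused either by an uncolored case, or by a lineage that a neighboring hub started during one of its own episodes. In the second situation, call it an offspring of that episode. A hub starts at most two lineages per step. By Lemma A.1(b), the expected sum of $e^{\lambda'\cdot\text{delay}}$ over the offspring of an episode, given the past at its start, is at most
$$
C\bar\kappa^\ell\sum_{u\ge0}e^{\lambda'(u+1)}e^{-2\lambda'u}\le C\bar\kappa^\ell/\lambda'\le\tfrac12 .
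$$

The episodes that are not offspring have expected total weight $O(m)$, where an episode starting at $s$ has weight $e^{\lambda's}$. Summing over generations, and using Lemma A.1(a) for uncolored cases, we obtain from every initial state
$$
\mathbb P(\tau>t)\le Cm\,e^{-\lambda't}.\tag{A.10}
$$
After a further $t$ steps, an immune node remains with probability at most $nc^t$. So $t_{mix}=O(\log n)$. $\blacksquare$

The slow bound is unaffected if the hubs have further neighbors. The bound (A.10) still holds if some hubs have no copies attached.

### Proof of Proposition 5.2

Let $H_k$ consist of $C_N(H)$ and $C_{N'}(H')$, with $N=\lceil e^{\alpha k}\rceil$ and $N'=\lceil e^{\alpha'k}\rceil$, and one edge between the hubs. Fix $\eta\in(0,1)$.

Take the largest $M,M'$ allowed by Lemma A.2(a), and $W=k^2$. Start with both hubs infected and the copies susceptible. By (H), both hubs are infected in every block as long as one of the two sites at each level is open. The events $F$ of the two cones are independent. So both sites at a level are closed with probability at most $CW^2c^{M+M'}+Ce^{-bW}$. By (P2), $g_{H_k}\le Ck^2c^{M+M'}$.

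Now take the smallest $M,M'$ allowed by Lemma A.2(b), and apply that part to each cone in isolation. Require also that neither hub sends an arrow to the other at its single infected step. The true cones then evolve as the isolated ones. So from any state, the epidemic ends within $O(k)$ steps with probability at least $bc^{M+M'}$. By (P1), $g_{H_k}\ge bc^{M+M'}/k$.

Since $\eta$ is arbitrary, the result follows. $\blacksquare$

### Proof of Proposition 5.3

Put
$$
\ell=\lceil\gamma^{-0.6}\rceil,\quad L=\lceil\gamma^{-0.5}\rceil,\quad L'=\lceil\gamma^{-0.1}\rceil,\quad W=\lceil\gamma^{-1.01}\rceil,\quad P=\ell L .
$$
Take $\ell$ hubs indexed modulo $\ell$. Join consecutive hubs by $\lceil p(\beta_-)^{-L}\rceil$ *long* threads of length $L$. Join every two hubs by $\lceil p(\beta_+)^{-L'}\rceil$ *short* threads of length $L'$. Call the long threads *on* if $\beta>\beta_-$, and the short threads *on* if $\beta>\beta_+$. Otherwise they are *off*.

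Let $D=RL$ and $d=RL'$, where $R$ is a large integer independent of $\gamma$. In any time window of length $O(P)$, the marks have the following properties with probability $1-o(1)$ as $\gamma\to0$, uniformly on $B$.

1. Every hub has a recovery mark in every $\lceil\log^2\gamma\rceil$ consecutive steps, and between $1$ and $\gamma^{-0.02}$ waning marks in every $W$ consecutive steps.
2. No lineage lasts $D/2$ steps in a long thread, or $d/2$ steps in a short one.
3. No lineage that starts next to one end of a thread that is off reaches the other end.

Property 1 follows from binomial tail bounds. Property 2 follows from Lemma A.1(a), since there are $e^{O(L)}$ and $e^{O(L')}$ inner nodes of the two kinds. Property 3 follows from Lemma A.1(b), with $\bar\kappa$ strictly between $p(\beta)$ and the relevant $p(\beta_\pm)$.

Define the *hub parent* of a hub case as its most recent ancestor at a hub. By 1 and 2, a hub case starts at most $D$ steps after its hub parent starts, and at most $d$ steps after if it came through a short thread. Every hub case starting after time $D$ has a hub parent.

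We need a fourth property.

4. Suppose hubs $u,u'$ are joined by long threads that are on, and $u$ is infected at $t$. Then $u'$ is not susceptible throughout $[t,t+D]$. The same holds for short threads, with $d$ in place of $D$. Here $t\ge W$, or $t\ge0$ if the threads start susceptible.

We show that this also follows from an event of the marks of probability $1-o(1)$. We treat long threads, as short ones are identical. By 1, the set $S$ of times in $[t-W,t)$ at which $u$ or $u'$ is infected has at most $2\gamma^{-0.03}$ elements. For a fixed set $S$ of this size, consider three independent events for one thread.

- Neither end sends an arrow into it at a time in $S$. This has probability at least $(1-\beta)^{4\gamma^{-0.03}}$.
- All its lineages from time $t-W$ die within $W/3$ steps, and every inner node has a waning mark in $[t-W/2,t)$. This has probability at least $1/2$.
- There is an arrow from $u$ at $t$. Each inner node in turn, once reached, sends an arrow forward no later than its first recovery mark, and the last arrow comes before $t+D$. This has probability at least $\beta p(\beta)^{L-1}/2$, by Markov's inequality for the total waiting time.

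For the true $S$, the first two events make the thread susceptible at $t$. If $u'$ stays susceptible, the third then produces an attack on it. The probability that no thread has all three is at most $\exp(-e^{bL'})$. A union bound over $u,u',t$ and all sets $S$ proves 4.

*Case $\beta_-<\beta<\beta_+$.* We require also that no seven consecutive hubs have, together, three waning marks within $6D+1$ steps. In a window of length $O(P)$, this fails with probability $O(\ell P\gamma^3D^2)=O(\gamma^{0.3})$. Start with hub $0$ infected, hub $-1$ immune and all other nodes susceptible. Require that hub $-1$ has no waning mark in $[0,6D]$, which has probability $1-o(1)$.

By 3, the infection passes between distinct hubs only through long threads. Label hub cases by integers, starting with $0$ and adding $\pm1$ at each passage to a neighboring hub. Let $T_k$ be the start of the first case with label $k\ge0$. Call these cases *leading* and the others *trailing*. Clearly $T_{k+1}\ge T_k+L$. We prove by induction that $T_{k+1}\le T_k+D$.

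Assume this for all $k<m$, and consider cases starting before $T_{m+1}$. Suppose a leading case with label $k$ is followed, in line of descent, by three trailing cases with nonnegative labels. Their labels are within $3$ of $k$, and they start by $T_k+3D$. The hub of each was already infected, by the leading case with the same label, at a time at least $T_k-3D$. So they need three distinct waning marks in $[T_k-3D,T_k+3D]$, which is excluded.

Hence, until a negative label appears, every case with label $k$ starts by $T_k+4D$. A first negative label would then appear by time $5D$, while hub $-1$ is still immune. So none appears.

The cases at hub $m+1$ before $T_{m+1}$ have labels at most $m+1-\ell$. They therefore start by $T_m-(\ell-1)L+4D\le T_m-2W$. By 1, this hub is susceptible from $T_m$ until $T_{m+1}$. This includes hub $-1$ on the first lap, since $T_{\ell-2}>W$. Property 4 now gives $T_{m+1}\le T_m+D$.

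Thus the epidemic survives as long as the required properties of the marks hold. By (P2) with blocks of length $P$, we get $g_H\le1/P\le\gamma^{1.1}$.

*Cases $\beta<\beta_-$ and $\beta>\beta_+$.* Start from any state, and let $t_0=2W$. We require two more properties:

- (i) No two consecutive hubs have, together, two waning marks in $[t_0-4D,t_0+D]$.
- (ii) No hub has a waning mark in $[t_0-3d,t_0+d]$.

These fail with probabilities $O(\ell\gamma^2D^2)=O(\gamma^{0.4})$ and $O(\ell\gamma d)=O(\gamma^{0.3})$. Suppose $\tau>t_0+2D$. Then some hub case $X$ starts in $(t_0,t_0+D]$ and has a hub parent that starts by $t_0$.

If $\beta<\beta_-$, then by 3 the case $X$, its hub parent and its hub grandparent are all at one hub. This contradicts (i).

Let $\beta>\beta_+$. Take any hub case in the line of descent of $X$ that starts at a time $t\ge t_0-2D$. Some hub ancestor of it starts in $[t-2D,t-D)$. By 4, every hub is non-susceptible at some time in $[t-2D,t-D+d]$. So the waning mark that made this case possible lies in $[t-2D,t)$.

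By (i), no hub case in this line that starts at or after $t_0-D$ can then have come through a long thread. Their starts are thus at most $d$ apart. So $X$ starts by $t_0+d$, and one of its hub ancestors starts in $[t_0-3d,t_0-2d]$. By 4, the hub of $X$ is non-susceptible at some time in $[t_0-3d,t_0-d]$. It needs a waning mark between that time and the start of $X$, which contradicts (ii).

In both cases, $\mathbb P(\tau>3W)\le1/2$ from every state. By (P1), $g_H\ge(\log2)/(3W)\ge\gamma^{1.02}$. $\blacksquare$

### Proof of Theorem 2.1

Let $H'$ be a single edge. Up to symmetry, its states with an infected node are IS, IR and II, with transition matrix
$$
\begin{pmatrix}a(1-\beta)&\delta\beta&a\beta\\ a\gamma&ac&0\\ 0&2a\delta&a^2\end{pmatrix}.
$$
At $\beta=0$ the largest eigenvalue $a$ is simple, with left eigenvector $(1,0,0)$ and right eigenvector $(1,1,2)^T$. Its derivative there is $-a+\delta+2a=1$. So $\psi=1/g_{H'}$ satisfies $\psi'>0$ on some interval $(0,\bar\beta)$. We take $\bar\beta<\delta/2$, so that $\kappa<1$ there.

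Take $H$ and $\beta_0<\beta_1<\bar\beta$ from Theorem 4.3, and let $\phi=1/g_H$. By (P1), $\phi$ is analytic and
$$
\phi(\beta_0)>\phi(\beta_1)\ge\lim_{\beta\to0}\phi(\beta).
$$
So $\phi$ is nonconstant and has a local maximum at some $\beta^*\in(0,\beta_1)$. The analytic function $r=-\phi'/\psi'$ vanishes at $\beta^*$ and is positive just to its right. Hence it is positive and strictly increasing on some compact interval $J\subset(\beta^*,\beta_1)$ of positive length.

For $\hat\beta\in J$, the function $\phi+r(\hat\beta)\psi$ has derivative $\psi'\cdot(r(\hat\beta)-r)$. Its unique maximum on $J$ is therefore at $\hat\beta$.

Let $B_s,B_f\subset J$ be given. For each $\hat\beta\in B_s$, a positive multiple of this function exceeds $1$ at $\hat\beta$ and is less than $1$ on $B_f$. By compactness, finitely many such functions $\chi_j=\alpha_j\phi+\alpha'_j\psi$ satisfy, for some $\eta>0$,
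$$
\max_j\chi_j\ge1+\eta\ \text{ on }B_s,\qquad\max_j\chi_j\le1\ \text{ on }B_f .
$$
Apply Proposition 5.2 to each $\chi_j$ with the same $k$, and take the disjoint union of the resulting graphs. Its decay rate is $c^{k(\max_j\chi_j+o(1))}$. For large $k$ it satisfies (5.1), and Proposition 5.1 applies. $\blacksquare$

### Proof of Corollary 2.2

Write $U$ as an increasing union of nonempty compact sets $B_j$. For each $j$, take the rows that realize $(B_j,J\setminus U)$. Let $\lambda_j\le1/2$ be their exponent in (A.10).

Let $G_n$ contain, for each $j\le j(n)$, the $j$th row with $m_j=\lceil n^{\lambda_j}\rceil$ cones. Join these rows end to end by threads of length at least $\sqrt n$, chosen so that there are $n$ nodes in all. This is possible for large $n$ if $j(n)\to\infty$ slowly enough. For $\beta\in B_j$, the slow bound gives $t_{mix}\ge\exp(b_jn^{\lambda_j})$.

Let $\beta\in J\setminus U$ and $t=\lceil R\log n\rceil$, with $R\ge2$ a large constant. The state of a node at time $t$ depends only on its neighborhood of radius $t$. For a node within distance $t$ of row $j$, this neighborhood lies in that row prolonged by $O(t)$ hubs without copies. By (A.10), some such node is infected at time $t$ with probability at most $C_j(m_j+t)n^{-2\lambda_j}$. The sum over $j\le j(n)$ tends to zero if $j(n)$ grows slowly enough.

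Any other infected node requires a lineage of duration $t$. By Lemma A.1, this has probability at most $Cne^{-\lambda t}\to0$. The immune nodes disappear in $O(\log n)$ further steps. $\blacksquare$

### Proof of Theorem 2.3

For small $\eta$, the open $\eta$-neighborhood of $B_s$ is a finite union of intervals. Their closures lie in $(0,1)\setminus B_f$, and their endpoints are not in $B_s$. Apply Proposition 5.3 to each interval with $B=B_s\cup B_f$, and let $H$ be the disjoint union of the resulting graphs. The left side of (5.1) is then at least $\gamma^{-0.08}$.

Fix $\bar\kappa\in(\max_{B_f}p,1)$. For small $\gamma$ it exceeds $\max_{B_f}\kappa$, and the right side of (5.1) is $O(\log(1/\gamma))$. So Proposition 5.1 applies. $\blacksquare$
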